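# Sharp Conditions on the Constraint Set for the Equivalence of Levitin-Polyak Well-Posedness of Monotone Mixed Variational Inequalities and Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized mixed variational inequalities on a closed convex subset $K$ of an arbitrary real Banach space. The mapping is maximal monotone and everywhere defined. The functional is convex and lower semicontinuous, and satisfies a standard qualification condition. We prove that Levitin-Polyak well-posedness passes from the associated inclusion problem to the inequality, for all such data, if and only if the bounded subsets of $K$ are relatively weakly compact. In the strong, weak and weak generalized senses, the two properties are equivalent for all such data if and only if $K$ is weakly locally compact. The strong generalized sense requires one further condition, which we also determine. In uniformly convex and uniformly smooth spaces, with a duality mapping of exponent $1<q\le2$, well-posedness of the inclusion and of the fixed point problem are equivalent for every $K$. These results correct and sharpen the equivalence theorems of Ceng, Xia and Yao.

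2020 *Mathematics Subject Classification.* 49J40, 49K40, 47H05, 46B10.

*Key words and phrases.* Generalized mixed variational inequality, inclusion problem, fixed point problem, Levitin-Polyak well-posedness, weak local compactness.

## 1. Introduction

Tykhonov [25] called a minimization problem well-posed when it has exactly one solution and all minimizing sequences converge to it. Numerical methods often satisfy constraints only in the limit, so Levitin and Polyak [19] also admitted sequences whose distance to the constraint set tends to zero. This is Levitin-Polyak (LP) well-posedness. Convergence may be strong or weak, and the generalized versions allow several solutions and ask only for convergent subsequences. Thus there are four senses of LP well-posedness.

A variational inequality can be rewritten as an inclusion or as a fixed point problem. This preserves the solutions but changes the approximating sequences. Fang, Huang and Yao [14] compared the resulting notions of well-posedness for mixed variational inequalities in Hilbert spaces, and Ceng and Yao [8] treated set-valued mappings. LP versions were studied by Hu and Fang [17] in $\mathbf R^n$, and by Li and Xia [20] in reflexive spaces, for compact-valued mappings with Hausdorff continuity properties. Related work concerns well-posedness by perturbations [6], hemivariational inequalities [24, 26] and split problems [11]. Some authors, following Lucchetti and Patrone [21], use feasible points and a tolerance $\epsilon\|x-y\|$; see [24]. For the problem considered here, that tolerance is just another expression of the residual of the inclusion. We use the constant tolerance $\epsilon$ and the infeasible points of [7, 20].

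The closest work is that of Ceng, Xia and Yao [7]. They state that, in a reflexive space, LP well-posedness of the inequality is equivalent to that of the inclusion, provided that the mapping is monotone, locally bounded and weakly closed and the functional is differentiable. They state a similar result for the fixed point problem in spaces with moduli of convexity and smoothness of power type. However, both directions of the first equivalence fail as stated (Examples 4.7 and 4.8). One direction needs convex values, and the other needs a restriction on the constraint set $K$.

In this paper we determine exactly the sets $K$ for which the equivalence is true. The space is an arbitrary Banach space. The mapping $F$ is maximal monotone and everywhere defined. The functional $\phi$ is proper, convex and lower semicontinuous, with $\operatorname{dom}\phi\subset K$ or $0\in\operatorname{int}(\operatorname{dom}\phi-K)$. Our main result, Theorem 6.4, says the following.

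- In each of the four senses, well-posedness of the inclusion implies that of the inequality for all such $F,\phi$ if and only if the bounded subsets of $K$ are relatively weakly compact.
- In the strong, weak and weak generalized senses, the two properties are equivalent for all such $F,\phi$ if and only if $K$ is weakly locally compact.
- In the strong generalized sense, they are equivalent for all such $F,\phi$ if and only if $K$ is weakly locally compact and satisfies condition (C) of Definition 2.3.

In particular, the first implication holds for all $K$ exactly in reflexive spaces. The positive results use no differentiability of $\phi$, and no norm compactness of the values or Hausdorff continuity of $F$. We also prove that well-posedness of the inclusion and of the fixed point problem are equivalent in uniformly convex and uniformly smooth spaces, for $1<q\le2$. That result needs no power type, no compactness condition on $K$ and no qualification condition.

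## 2. Preliminaries

Throughout, $X$ is a real Banach space and $K\subset X$ is nonempty, closed and convex. The mapping $F:X\to2^{X^*}$ is maximal monotone, with $F(x)\ne\emptyset$ for all $x$. The functional $\phi:X\to\mathbf R\cup\{+\infty\}$ is convex and lower semicontinuous, with $K\cap\operatorname{dom}\phi\neq\emptyset$. We write $\delta_K$ for the indicator function of $K$ and put
$$\psi=\phi+\delta_K,\qquad T=F+\partial\psi .$$
We consider the problems

$\mathrm{GMVI}(F,\phi,K)$: find $x\in\operatorname{dom}\psi$ such that, for some $u\in F(x)$,
$$\langle u,x-y\rangle+\phi(x)-\phi(y)\le0,\quad\forall y\in K;$$

$\mathrm{IP}(T,K)$: find $x\in K$ such that $0\in T(x)$.

We abbreviate them to GMVI and IP. They have the same solution set, denoted by $S$. The pair $(F,\phi)$ is *admissible* if, in addition,
$$\operatorname{dom}\phi\subset K\quad\text{or}\quad 0\in\operatorname{int}(\operatorname{dom}\phi-K).\tag{Q}$$
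For example, (Q) holds if $\phi$ is finite near one point of $K$, or if $\operatorname{dom}\phi$ meets $\operatorname{int}K$. We assume (Q) only where we say so.

We recall some standard facts [23]. The functional $\phi$ has a continuous affine minorant. The mapping $F$ is locally bounded and has convex weak\* compact values. If $x_n\to x$ and $u_n\in F(x_n)$, then all weak\* cluster points of $\{u_n\}$ lie in $F(x)$. In a reflexive space, a monotone mapping with nonempty convex values and weakly closed graph is maximal monotone. So our setting includes the mappings of [7] whose values are nonempty and convex.

Given $y_0\in X$, choose $r,\ell>0$ such that $F$ is bounded by $\ell$ on the closed ball $B(y_0,r)$. Monotonicity against the points of this ball gives
$$r\|u\|\le\langle u,x-y_0\rangle+\ell(\|x-y_0\|+r),\quad\forall x\in X,\ u\in F(x).\tag{2.1}$$

The next lemma is classical. Parts (i) and (ii) go back to Minty and Browder, and (iii) to Debrunner and Flor [10]. We prove the forms that we need.

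**Lemma 2.1.** *Let $h:X\to\mathbf R\cup\{+\infty\}$ be proper, convex and lower semicontinuous.*

(i) *$0\in F(z)+\partial h(z)$ if and only if*
$$\langle v,z-y\rangle+h(z)\le h(y),\quad\forall y\in\operatorname{dom}h,\ v\in F(y).\tag{2.2}$$
*In particular, the zeros of $F+\partial h$ form a closed convex set.*

(ii) *If $\operatorname{dom}h$ is relatively weakly compact, then $F+\partial h$ has a zero.*

(iii) *Let $W\subset X^*$ be convex and weak\* compact. Every nonempty monotone subset of $X\times W$ lies in the graph of an everywhere defined maximal monotone mapping with values in $W$.*

*Proof.* (i) Necessity follows from monotonicity. Assume (2.2) and fix $y\in\operatorname{dom}h$. For $v_t\in F(z+t(y-z))$, $0<t<1$, convexity gives $\langle v_t,z-y\rangle+h(z)-h(y)\le0$. Taking a weak\* cluster point as $t\downarrow0$, we obtain
$$\sup_{y\in\operatorname{dom}h}\ \min_{v\in F(z)}\{\langle v,z-y\rangle+h(z)-h(y)\}\le0 .$$
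The expression is concave in $y$, and is affine and weak\* continuous in $v$ on the compact convex set $F(z)$. By the minimax theorem [13], one $v$ serves for all $y$.

For (ii) and (iii) we use the following consequence of the minimax theorem for matrices. If $a_{ij}+a_{ji}\le0$ for all $i,j$, then some probability vector $\mu$ satisfies $\sum_ja_{ij}\mu_j\le0$ for all $i$.

(ii) For finitely many $y_i\in\operatorname{dom}h$ and $v_i\in F(y_i)$, take $a_{ij}=\langle v_i,y_j-y_i\rangle+h(y_j)-h(y_i)$. Then $z=\sum_j\mu_jy_j$ satisfies the corresponding inequalities in (2.2). Each inequality in (2.2) defines a weakly compact set, so all of them have a common solution.

(iii) Extend the given set to a set $G$ that is maximal among the monotone subsets of $X\times W$. Fix $x\in X$. For finitely many $(y_i,v_i)\in G$, take $a_{ij}=\langle v_i-v_j,x-y_i\rangle$. Then $w=\sum_j\mu_jv_j\in W$ satisfies $\langle w-v_i,x-y_i\rangle\ge0$ for all $i$. Compactness and maximality give $G(x)\ne\emptyset$.

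If $u\notin W$, choose $e\in X$ with $\langle u,e\rangle>\max_{w\in W}\langle w,e\rangle$. Then $\langle v-u,e\rangle<0$ for $v\in G(x+e)$. So $(x,u)$ cannot be added to $G$, and $G$ is maximal monotone in $X\times X^*$. □

**Lemma 2.2.** *Assume* (Q). *If $\{x_n\}\subset\operatorname{dom}\phi$ is bounded and $d(x_n,K)\to0$, then there are $\hat x_n\in\operatorname{dom}\psi$ with $\hat x_n-x_n\to0$ and $\phi(\hat x_n)\le\phi(x_n)+o(1)$.*

*Proof.* The case $\operatorname{dom}\phi\subset K$ is trivial. In the other case, the multifunction $(x,t)\mapsto x-K$, defined on the epigraph of $\phi$, has a closed convex graph, and $0$ is interior to its range. By the Robinson-Ursescu theorem [29], the image of some bounded set is a neighborhood of $0$. So there are $r,M>0$ such that every vector of norm $r$ equals $a-k$ with $k\in K$, $\|a\|\le M$ and $\phi(a)\le M$.

Choose $w_n\to0$ with $x_n+w_n\in K$. If $w_n=0$, put $\hat x_n=x_n$. Otherwise write $rw_n/\|w_n\|=a_n-k_n$ as above, let $s_n=\|w_n\|/(r+\|w_n\|)$, and put
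$$\hat x_n=(1-s_n)x_n+s_na_n=(1-s_n)(x_n+w_n)+s_nk_n\in K .$$
Then $\hat x_n-x_n\to0$ and $\phi(\hat x_n)\le\phi(x_n)+s_n(M-\phi(x_n))$. Since $\phi$ is bounded below on bounded sets, the claim follows. □

**Definition 2.3.** The set $K$ is said to

(i) be *boundedly weakly compact* if its bounded subsets are relatively weakly compact;

(ii) be *weakly locally compact* if it is locally compact in the relative weak topology;

(iii) satisfy *condition* (C) if a bounded sequence $\{r_n\}\subset X$ has a norm convergent subsequence whenever there are $z\in K$ and $t_n\to+\infty$ with
$$z+t_nr_n\in K\quad\text{and}\quad d(z-r_n,K)\to0 .$$

Weakly compact convex sets have all three properties, and so does the paraboloid $\{(y,t)\in\ell^2\times\mathbf R:\|y\|^2\le t\}$. The cone $\{(y,t):\|y\|\le t\}$ satisfies (ii) but not (iii): take $z=(0,2)$ and $r_n=(e_n,1)$, where $e_n$ are the unit vectors. The space $\ell^2$ satisfies (i) but not (ii).

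**Lemma 2.4.** *Suppose that $x_0\in K$ has a weakly compact neighborhood in the relative weak topology of $K$. Then $K$ is weakly locally compact and boundedly weakly compact. Moreover, there are $M>0$ and a seminorm $\nu=\sum_{i=1}^m|g_i|$, with $g_i\in X^*$, such that*
$$\|k-x_0\|\le M(1+\nu(k-x_0)),\quad\forall k\in K.\tag{2.3}$$

*Proof.* Choose $\nu$ so that $N=\{k\in K:\nu(k-x_0)\le1\}$ is weakly compact, and choose $M$ with $N\subset B(x_0,M)$. For $t\ge1$, convexity gives
$$\{k\in K:\nu(k-x_0)\le t\}\subset x_0+t(N-x_0).$$
So the set on the left is weakly compact and lies in $B(x_0,tM)$. All the assertions follow. □

We also use two facts from Banach space theory.

- (Eberlein-Šmulian; see [12].) A set is relatively weakly compact if and only if each sequence in it has a weakly convergent subsequence. Each point of the weak closure of such a set is the weak limit of a sequence from the set.
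- (Bessaga-Pełczyński, Kadec-Pełczyński; see [2, Section 1.5].) A bounded sequence that is bounded away from $0$ has a basic subsequence if it is weakly null, and also if it has no weakly convergent subsequence.

The coordinate functionals of such a basic sequence are uniformly bounded. We always extend them to the whole space with the same norms.

## 3. Levitin-Polyak Approximating Sequences for GMVI$(F,\phi,K)$

In this section we recall the definitions of [7, 20], with the auxiliary functional $\alpha$ of [7] equal to zero. We then introduce a larger class of sequences through which the problems can be compared. Weak convergence is denoted by $\rightharpoonup$.

**Definition 3.1.** A sequence $\{x_n\}\subset\operatorname{dom}\phi$ is *LP approximating for* GMVI if $d(x_n,K)\to0$ and there are $u_n\in F(x_n)$ and $0<\epsilon_n\to0$ with
$$\langle u_n,x_n-y\rangle+\phi(x_n)-\phi(y)\le\epsilon_n,\quad\forall y\in K .$$
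It is *LP approximating for* IP if there are $p_n\in T(x_n)$ with $\|p_n\|\to0$.

**Definition 3.2.** A problem is *strongly* (*weakly*) *LP well-posed* if $S$ is a singleton to which all its LP approximating sequences converge strongly (weakly). It is so *in the generalized sense* if $S\ne\emptyset$ and each such sequence has a subsequence converging strongly (weakly) to a point of $S$.

Each of these four properties implies that $S$ is nonempty and bounded. Each also implies that, for $x^*\in S$, there is $R_0$ with
$$\limsup_n\|x_n-x^*\|\le R_0\quad\text{for every LP approximating sequence of the problem.}\tag{3.1}$$
Indeed, otherwise a diagonal choice would give an LP approximating sequence whose norms tend to infinity.

**Definition 3.3.** We call $\{x_n\}\subset X$ a *Minty sequence* if $d(x_n,K)\to0$ and there are $0<\epsilon_n\to0$ and $x_n'\in\operatorname{dom}\phi$, with $x_n'-x_n\to0$, such that
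$$\langle v,x_n-y\rangle+\phi(x_n')-\phi(y)\le\epsilon_n(1+\|x_n\|)(1+\|y\|),\quad\forall y\in\operatorname{dom}\psi,\ v\in F(y).\tag{3.2}$$
It is *anchored* if the $x_n'$ can be chosen in $K$.

By monotonicity, LP approximating sequences for GMVI are Minty sequences, and those for IP are anchored Minty sequences. In both cases one takes $x_n'=x_n$. Below, we ignore finitely many terms of a sequence when convenient.

**Lemma 3.4.** *Let $\{x_n\}$ be a Minty sequence.*

(i) *If $x_n\rightharpoonup x$, then $x\in S$.*

(ii) *If* (Q) *holds and $\{x_n\}$ is bounded, then it is anchored.*

(iii) *If $\{x_n\}$ is unbounded, $x^*\in S$ and $R>0$, then there is a Minty sequence on the sphere $\|x-x^*\|=R$. It can be chosen anchored if $\{x_n\}$ is anchored.*

*Proof.* (i) The functions $d(\cdot,K)$ and $\phi$ are weakly lower semicontinuous. Pass to the limit in (3.2) and apply Lemma 2.1(i) with $h=\psi$.

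(ii) Apply Lemma 2.2 to $\{x_n'\}$.

(iii) Pass to a subsequence with $\|x_n\|\to\infty$ and $t_n=R/\|x_n-x^*\|\le1$. Put $z_n=x^*+t_n(x_n-x^*)$ and $z_n'=x^*+t_n(x_n'-x^*)$. Then $d(z_n,K)\to0$ and $z_n'-z_n\to0$, and $z_n'\in K$ if $x_n'\in K$. Add $t_n$ times (3.2) to $1-t_n$ times inequality (2.2) for $x^*$ and $\psi$. By convexity of $\phi$,
$$\langle v,z_n-y\rangle+\phi(z_n')-\phi(y)\le\epsilon_n(1+R+\|x^*\|)(1+\|y\|).$$
Hence $\{z_n\}$ has the required properties. □

**Proposition 3.5.** *Let $K$ be boundedly weakly compact. For every bounded anchored Minty sequence $\{x_n\}$ there is an LP approximating sequence $\{z_n\}$ for* IP *with $\|z_n-x_n\|\to0$.*

*Proof.* Take $x_n'\in K$ as in (3.2) and put $\theta_n=(\epsilon_n+\|x_n-x_n'\|)^{1/2}$. Fix $y_0\in\operatorname{dom}\psi$ and a closed ball $B$ containing $y_0$ and all the balls $B(x_n',1)$. Apply Lemma 2.1(ii) to $\psi+\delta_B+\theta_n\|\cdot-x_n'\|$. We get $z_n\in B\cap\operatorname{dom}\psi$ and $v_n\in F(z_n)$ with
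$$\langle v_n,z_n-y\rangle+\phi(z_n)-\phi(y)\le\theta_n(\|y-x_n'\|-\|z_n-x_n'\|),\quad\forall y\in K\cap B.\tag{3.3}$$
The choice $y=y_0$ shows that $\langle v_n,z_n-y_0\rangle$ is bounded above. So $\{v_n\}$ is bounded, by (2.1).

Now add (3.3) with $y=x_n'$ to (3.2) with $(y,v)=(z_n,v_n)$. The values of $\phi$ cancel, and
$$\theta_n\|z_n-x_n'\|\le\epsilon_n(1+\|x_n\|)(1+\|z_n\|)+\|v_n\|\|x_n-x_n'\|=O(\theta_n^2).$$
Thus $z_n-x_n\to0$, and $z_n\in\operatorname{int}B$ for large $n$. For such $n$, the point $z_n$ is a local, hence global, minimizer of the convex function $v_n+\psi+\theta_n\|\cdot-x_n'\|$. The subdifferential sum rule gives $p_n\in v_n+\partial\psi(z_n)$ with $\|p_n\|\le\theta_n$. □

**Corollary 3.6.** *Let $K$ be boundedly weakly compact, and let* IP *be LP well-posed in one of the four senses. Then every anchored Minty sequence differs by a norm null sequence from an LP approximating sequence for* IP. *Under* (Q), *this holds for every Minty sequence.*

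*Proof.* For bounded sequences, use Proposition 3.5 and Lemma 3.4(ii). Suppose that the sequence is unbounded, and take $x^*$ and $R_0$ as in (3.1). Apply Lemma 3.4(iii) with $R=R_0+1$, and then the bounded case. This gives an LP approximating sequence for IP with $\|z_n-x^*\|\to R_0+1$, contrary to (3.1). □

**Remark 3.7.** Adding a small multiple of the norm is the idea behind the Brøndsted-Rockafellar theorem [4]. For reflexive $X$ and feasible sequences, Proposition 3.5 is a variant of the version of that theorem for enlargements of maximal monotone operators, due to Torralba and to Burachik and Svaiter; see [5]. The rescaling in Lemma 3.4(iii) is used in [7, 14].

## 4. Links with the Inclusion Problem

In this section we prove that the conditions of Definition 2.3 are sufficient.

**Theorem 4.1.** *Let $K$ be boundedly weakly compact and let $(F,\phi)$ be admissible. If* IP *is LP well-posed in one of the four senses, then* GMVI *is LP well-posed in the same sense.*

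*Proof.* The solution sets coincide. By Corollary 3.6, each LP approximating sequence for GMVI differs by a norm null sequence from one for IP. □

For the converse we need two auxiliary results. In both, $K$ is weakly locally compact and $S$ is nonempty and bounded. Fix $x^*\in S$, take $M$ and $\nu$ from (2.3) with $x_0=x^*$, and put
$$\rho=M\Big(1+\sup_{x\in S}\nu(x-x^*)\Big).$$
Then $S\subset B(x^*,\rho)$. Since $\nu$ is weakly continuous, (2.3) also gives
$$d(x_n,K)\to0,\quad x_n\rightharpoonup x\in S\quad\Longrightarrow\quad\limsup_n\|x_n-x^*\|\le\rho.\tag{4.1}$$

**Lemma 4.2.** *Let $K$ be weakly locally compact and let $S$ be nonempty and bounded. Then every Minty sequence is bounded and has a subsequence converging weakly to a point of $S$.*

*Proof.* A bounded Minty sequence differs by a null sequence from a bounded sequence in $K$. By Lemmas 2.4 and 3.4(i), it has a subsequence converging weakly to a point of $S$. So, by (4.1), no Minty sequence lies on the sphere $\|x-x^*\|=\rho+1$. Lemma 3.4(iii) now excludes unbounded Minty sequences. □

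On an unbounded set $K$, a small multiple of the norm is not a uniformly small error. We therefore replace the norm by
$$\pi(h)=\inf\{s+\|h-s(k-x^*)\|:\ s>0,\ k\in K\},\quad h\in X.$$
This function is positively homogeneous, and it is subadditive because $K$ is convex. Moreover,
$$0\le\pi(h)\le\|h\|\quad(h\in X),\qquad\pi(k-x^*)\le1\quad(k\in K).\tag{4.2}$$
In particular, $\pi$ is convex and Lipschitz.

**Proposition 4.3.** *Let $K$ be weakly locally compact and let $S$ be nonempty and bounded. For every LP approximating sequence $\{x_n\}$ for* IP *there is an LP approximating sequence $\{z_n\}\subset K$ for* GMVI *with $\pi(z_n-x_n)\to0$.*

*Proof.* Let $p_n\in T(x_n)$ with $p_n\to0$, and put $\theta_n=(\|p_n\|+1/n)^{1/2}$. By Lemma 4.2, some ball $B=B(x^*,R)$ with $R>\rho$ contains all $x_n$. Apply Lemma 2.1(ii) to $\psi+\delta_B+\theta_n\pi(\cdot-x_n)$. We get $z_n\in B\cap\operatorname{dom}\psi$ and $v_n\in F(z_n)$ with
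$$\langle v_n,z_n-y\rangle+\phi(z_n)-\phi(y)\le\theta_n\big(\pi(y-x_n)-\pi(z_n-x_n)\big),\quad\forall y\in K\cap B.\tag{4.3}$$
For $y=x_n$, the left side is at least $\langle p_n,z_n-x_n\rangle$, by monotonicity and the subgradient inequality. Hence $\pi(z_n-x_n)\le2R\|p_n\|/\theta_n\to0$.

The right side of (4.3) is at most $2R\theta_n$. So $\{z_n\}$ is LP approximating for $\mathrm{GMVI}(F,\phi,K\cap B)$. The solution set $S_B$ of that problem is convex and contains $x^*$. Since local minimizers of convex functions are global,
$$S_B\cap\operatorname{int}B\subset S\subset B(x^*,\rho).$$
As $\rho<R$, convexity forces $S_B\subset B(x^*,\rho)$, and so $S_B\subset S$.

By Lemma 3.4(i) for $K\cap B$, every subsequence of $\{z_n\}$ has a further subsequence converging weakly to a point of $S$. By (4.1), $z_n\in\operatorname{int}B$ for large $n$. For these $n$, convexity extends (4.3) to all $y\in K$. By (4.2), its right side is at most
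$$\theta_n\big(\pi(y-x^*)+\pi(x^*-x_n)\big)\le\theta_n(1+R),\quad\forall y\in K .$$
Thus $\{z_n\}$ is LP approximating for GMVI. □

**Theorem 4.4.** *Let $K$ be weakly locally compact.*

(i) GMVI *is weakly LP well-posed if and only if* IP *is, and this happens exactly when $S$ is a singleton. The same holds in the weak generalized sense, with "a singleton" replaced by "nonempty and bounded".*

(ii) *If* GMVI *is strongly LP well-posed, then so is* IP.

*Proof.* (i) The conditions on $S$ are necessary. They are sufficient by Lemma 4.2, applied to arbitrary subsequences.

(ii) Let $S=\{x^*\}$ and let $\{x_n\}$ be LP approximating for IP. By (i), $x_n\rightharpoonup x^*$. The sequence $\{z_n\}$ of Proposition 4.3 converges strongly to $x^*$, so $\pi(x^*-x_n)\to0$. Hence there are $0<s_n\to0$ and $k_n\in K$ such that $h_n=s_n(k_n-x^*)$ satisfies $\|x^*-x_n-h_n\|\to0$. In particular, $h_n\rightharpoonup0$. By (2.3),
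$$\|h_n\|\le M(s_n+\nu(h_n))\to0 .$$
Therefore $x_n\to x^*$. □

**Theorem 4.5.** *Let $K$ be weakly locally compact and satisfy* (C). *If* GMVI *is strongly LP well-posed in the generalized sense, then so is* IP.

*Proof.* Let $\{x_n\}$ be LP approximating for IP. It is bounded by Lemma 4.2. Take $\{z_n\}$ from Proposition 4.3, and pass to a subsequence with $z_n\to z\in S$. Then $\pi(z-x_n)\to0$, so there are $0<s_n\to0$ and $k_n\in K$ with $\|z-x_n-s_n(k_n-x^*)\|\to0$.

Put $r_n=s_n(k_n-z)$. Then $\|z-r_n-x_n\|\to0$ and $z+s_n^{-1}r_n\in K$. By (C), $\{r_n\}$ has a norm convergent subsequence. Hence so does $\{x_n\}$, and the limit lies in $S$ by Lemma 3.4(i). □

**Remark 4.6.** For convex-valued mappings, Theorem 4.1 proves the statements of [7, Theorems 4.5 and 4.7] under weaker hypotheses. Differentiability of $\phi$ is replaced by (Q), and reflexivity by a condition on $K$ alone. Theorems 4.4 and 4.5 do not need (Q).

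The proofs in [7] assume that a weak limit of points on a sphere about $x^*$ differs from $x^*$. Inequality (2.3) is what justifies this step in Lemma 4.2. Asymptotic arguments of this kind are known for well-positioned and finitely well-positioned sets [1, 16, 22]. The strong statements require the additional construction in Proposition 4.3.

In the following examples, $e_n$ are the unit vectors of $\ell^2$ and $L$ is the diagonal operator $Le_n=e_n/n$.

**Example 4.7.** Let $K=X=\ell^2$, $\phi=0$ and $F=L$. If $\langle Lx,x-y\rangle\le\epsilon$ for all $y$, then $x=0$. So GMVI is strongly LP well-posed. But $\{\sqrt n\,e_n\}$ is an unbounded LP approximating sequence for IP. Thus [7, Theorem 4.4] fails without a restriction on $K$.

**Example 4.8.** Convexity of the values cannot be omitted from Theorem 4.1. Let $X=\ell^2\times\mathbf R$, $a=(1/n)_{n\ge1}$, and
$$K=\{(s,t):s\ge0,\ t\ge-\langle a,s\rangle\},\qquad\phi(s,t)=2\langle a,s\rangle .$$
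Put $F(s,t)=\{(0,\operatorname{sign}t)\}$ for $t\ne0$, and $F(s,0)=\{(0,1),(0,-1)\}$. This mapping is monotone and bounded and has a weakly closed graph, but it is not maximal. The origin is a solution, with $u=(0,1)$.

At any other point $(s,t)\in K$, the last coordinate of a normal vector to $K$ is nonpositive, and it vanishes if $t\ge0$. So all elements of $T(s,t)$ have norm at least $1$, and IP is strongly LP well-posed. However, the unbounded sequence $(\sqrt n\,e_n,0)$ is LP approximating for GMVI, with $u_n=(0,1)$ and $\epsilon_n=2/\sqrt n$. This contradicts [7, Theorems 4.5 and 4.7] as stated.

**Example 4.9.** Condition (Q) cannot be omitted from Theorem 4.1 either. Let $X=\ell^2\times\ell^2$, $K=\ell^2\times\{0\}$ and $F=0$, and let $\phi$ be the indicator function of the graph of $L$. Then $\operatorname{dom}\psi=\{0\}$, so IP is strongly LP well-posed. But the unbounded sequence $(\sqrt n\,e_n,e_n/\sqrt n)$ is LP approximating for GMVI.

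## 5. Links with the Fixed Point Problem

In this section $X$ is uniformly convex and uniformly smooth, $q>1$ and $\lambda>0$. Let $J$ be the duality mapping determined by $\langle Jx,x\rangle=\|x\|^q$ and $\|Jx\|=\|x\|^{q-1}$. It is positively homogeneous of degree $q-1$ and uniformly continuous on bounded sets, and
$$\langle Jx-Jy,x-y\rangle\ge(\|x\|^{q-1}-\|y\|^{q-1})(\|x\|-\|y\|).\tag{5.1}$$
For bounded sequences, $\langle Jx_n-Jy_n,x_n-y_n\rangle\to0$ implies $x_n-y_n\to0$. See [9, 27] for these facts.

The resolvent $\Pi=(J+\lambda\partial\psi)^{-1}$ sends $\xi\in X^*$ to the unique minimizer of $\|\cdot\|^q/q+\lambda\psi-\xi$. The problem

FP: find $x\in K$ such that $x\in\Pi(Jx-\lambda F(x))$

has solution set $S$.

**Definition 5.1** (see [7]). A sequence $\{x_n\}\subset\operatorname{dom}\phi$ with $d(x_n,K)\to0$ is *LP approximating for* FP if there are $u_n\in F(x_n)$ such that $y_n=\Pi(Jx_n-\lambda u_n)$ satisfies
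$$\|x_n-y_n\|\to0,\qquad\gamma_n:=\langle u_n,x_n-y_n\rangle+\phi(x_n)-\phi(y_n)\to0 .$$

Definition 3.2 and property (3.1) apply to FP as well.

**Theorem 5.2.** *Let $X$ be uniformly convex and uniformly smooth, $1<q\le2$ and $\lambda>0$. In each of the four senses,* FP *is LP well-posed if and only if* IP *is.*

*Proof.* Given $u_n\in F(x_n)$ and $y_n=\Pi(Jx_n-\lambda u_n)$, put $\xi_n=(Jx_n-Jy_n)/\lambda$. Then
$$\xi_n-u_n\in\partial\psi(y_n).\tag{5.2}$$

Suppose first that IP is LP well-posed. Let $\{x_n\}$ be LP approximating for FP, and put $N_n=1+\|x_n\|$. Since $0<q-1\le1$,
$$\lambda\|\xi_n\|=N_n^{q-1}\|J(x_n/N_n)-J(y_n/N_n)\|=o(N_n),$$
$$\lambda\langle\xi_n,y_n\rangle\le(\|x_n\|^{q-1}-\|y_n\|^{q-1})\|y_n\|\le\|x_n-y_n\|^{q-1}\|y_n\|=o(N_n).$$
So (5.2) gives $0<\eta_n\to0$ such that, for all $y\in\operatorname{dom}\psi$,
$$\langle u_n,x_n-y\rangle+\phi(y_n)-\phi(y)\le\|u_n\|\|x_n-y_n\|+\eta_nN_n(1+\|y\|).\tag{5.3}$$
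Fix $y=y_0\in\operatorname{dom}\psi$, and use (2.1) and an affine minorant of $\phi$. We get $(r-\|x_n-y_n\|)\|u_n\|\le O(N_n)$, and so $\|u_n\|=O(N_n)$. Now (5.3) and monotonicity show that $\{x_n\}$ is an anchored Minty sequence, with $x_n'=y_n$. Since $X$ is reflexive, Corollary 3.6 applies, and FP is LP well-posed in the same sense.

Conversely, suppose that FP is LP well-posed. Let $\{x_n\}$ be a bounded LP approximating sequence for IP, say $p_n-u_n\in\partial\psi(x_n)$ with $u_n\in F(x_n)$ and $p_n\to0$. This inclusion and (5.2) give
$$0\le\lambda^{-1}\langle Jx_n-Jy_n,x_n-y_n\rangle\le\gamma_n\le\langle p_n,x_n-y_n\rangle .$$
By (5.1), $\{y_n\}$ is bounded. Hence $\gamma_n\to0$ and $x_n-y_n\to0$, so $\{x_n\}$ is LP approximating for FP.

It remains to exclude unbounded LP approximating sequences for IP. Take $x^*$ and $R_0$ from (3.1) for FP. If such a sequence existed, Lemma 3.4(iii) and Proposition 3.5 would give a bounded one with $\|z_n-x^*\|\to R_0+1$. By the preceding paragraph it would be LP approximating for FP, contrary to (3.1). □

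**Remark 5.3.** Unlike [7, Theorems 5.8 and 5.9], Theorem 5.2 needs no moduli of power type. Together with Example 4.7, it shows that [7, Theorem 5.8] also requires a restriction on $K$.

The range $q\le2$ is optimal. For $X=K=\mathbf R$, $\phi=0$ and $F=\arctan$, the problem IP is strongly LP well-posed, but $x_n=n$ is LP approximating for FP whenever $q>2$.

## 6. Necessary and Sufficient Conditions on the Constraint Set

In this section we construct a counterexample on every set $K$ that violates one of our conditions. In all three constructions $\phi$ is Lipschitz on $X$, so (Q) holds. Both GMVI and IP are invariant under translation of the data, so any chosen point of $K$ may be taken as the origin.

**Proposition 6.1.** *If $K$ is not boundedly weakly compact, there is an admissible pair, with $F$ of bounded range, such that* IP *is strongly LP well-posed while* GMVI *is LP well-posed in none of the four senses.*

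*Proof.* **Step 1: a simplex in $K$.** Assume $0\in K$. By the facts recalled in Section 2, $K$ contains a bounded basic sequence that is not weakly null. After passing to a subsequence, some $\sigma\in X^*$ is at least $1$ on all its terms. Divide each term by its value under $\sigma$. We obtain a basic sequence $\{e_j\}_{j\ge0}\subset K$ with
$$\sigma(e_j)=1,\qquad\beta:=\sup_j\|e_j\|<\infty .$$
Let $E$ be its closed span, $e_j^*$ its coordinate functionals, and $P_i$ the basis projection onto the span of $e_0,\dots,e_i$. The set
$$\Delta=\Big\{\sum_{j\ge0}\xi_je_j:\ \xi_j\ge0,\ \sum_j\xi_j\le1\Big\}=\{x\in E:\ e_j^*(x)\ge0\ \forall j,\ \sigma(x)\le1\}$$
is a closed convex subset of $K$.

The functionals $-e_i^*-5\sigma\circ(I-P_i)$, $i\ge1$, are uniformly bounded on $E$. Extend them with the same norms to $g_i\in X^*$. Then
$$g_i(e_j)=0\ \ (j<i),\qquad g_i(e_i)=-1,\qquad g_i(e_j)=-5\ \ (j>i).$$
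Put $a=\sum_{j\ge1}2^{-j}e_j^*$.

**Step 2: a monotone set.** For $i\ge1$, let $D_i$ consist of all $y=\sum_{j=1}^i\eta_je_j\in\Delta$ such that
$$0<a(y)^2\le\eta_i\le2a(y)^2 .$$
These sets are pairwise disjoint. For $y\in D_i$ put $v(y)=g_i+4a(y)a$. For $n\ge1$ put $x_n=\frac12e_n+4^{-n}e_0\in\Delta$. We claim that
$$\mathcal M=\{(0,0)\}\cup\Big\{(y,v(y)):y\in\bigcup_iD_i\Big\}\cup\{(x_n,e_0^*):n\ge1\}$$
is monotone.

Let $y\in D_i$ and $y'\in D_j$, and write $s=a(y)$, $s'=a(y')$. If $i=j$, then $\langle v(y)-v(y'),y-y'\rangle=4(s-s')^2$. If $i<j$, then
$$g_i(y)=-\eta_i,\quad g_j(y)=0,\quad g_j(y')=-\eta_j',\quad g_i(y')\le-5\eta_j',$$
and therefore
$$\begin{aligned}\langle v(y)-v(y'),y-y'\rangle&\ge4\eta_j'-\eta_i+4(s-s')^2\\&\ge4s'^2-2s^2+4(s-s')^2=2(s-2s')^2\ge0 .\end{aligned}$$
Next, $\langle v(y),y\rangle=4s^2-\eta_i\ge2s^2$ and $\langle v(y),x_n\rangle\le2^{1-n}s$. Hence
$$\langle e_0^*-v(y),x_n-y\rangle\ge4^{-n}-2^{1-n}s+2s^2=(2^{-n}-s)^2+s^2\ge0 .$$
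Finally, $e_0^*(x_n)>0$, and all the points $x_n$ carry the same functional. This proves the claim.

**Step 3: the data.** For some $c>0$, all second components of $\mathcal M$ lie in
$$W=\{v\in X^*:\|v\|\le c,\ \langle v,e_0\rangle\ge0\}.$$
Let $G$ be an extension of $\mathcal M$ given by Lemma 2.1(iii), and put
$$F=G+e_0^*,\qquad\phi=(2c+1)\,d(\cdot,\Delta).$$
Every value $u$ of $F$ satisfies $\|u\|\le2c$ and $\langle u,e_0\rangle\ge1$. Since $e_0^*\ge0$ on $\Delta$ and $\|e_0^*\|\le c$, both $e_0^*+\phi$ and $2e_0^*+\phi$ are nonnegative on $X$. As $e_0^*\in F(0)$, we have $0\in S$. Also $2e_0^*\in F(x_n)$, and
$$\langle2e_0^*,x_n-y\rangle+\phi(x_n)-\phi(y)\le2\cdot4^{-n},\quad\forall y\in K .$$
So $\{x_n\}$ is LP approximating for GMVI. A weak limit of a subsequence would be a point of $E$ with all coordinates zero at which $\sigma$ equals $1/2$. This is impossible, so GMVI is LP well-posed in none of the four senses.

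**Step 4: the inclusion.** Let $x\in K\setminus\{0\}$ and $p\in T(x)$. For some $u\in F(x)$,
$$\langle p,x-y\rangle\ge\langle u,x-y\rangle+\phi(x),\quad\forall y\in\Delta.\tag{6.1}$$
We bound $\|p\|$ from below in three cases.

If $x\notin\Delta$, then (6.1) gives $(\|p\|+2c)\|x-y\|\ge(2c+1)d(x,\Delta)$ for all $y\in\Delta$. Hence $\|p\|\ge1$.

If $x=\sum_j\xi_je_j\in\Delta$ and $\xi_0>0$, take $y=x-\xi_0e_0$. We get $\langle p,e_0\rangle\ge1$, so $\|p\|\ge1/\beta$.

If $x=\sum_j\xi_je_j\in\Delta$ and $\xi_0=0$, then $\tau=a(x)\in(0,1/2]$. Put
$$y_i=(1-\tau^2)\sum_{j<i}\xi_je_j+\tau^2e_i\in\Delta,\qquad\omega_i=\sum_{j\ge i}\xi_j .$$
We have $a(y_i)\to(1-\tau^2)\tau$ and $9/16\le(1-\tau^2)^2<1$. So $y_i\in D_i$ and $a(y_i)<\tau$ for large $i$. By (6.1), monotonicity and $e_0^*(x-y_i)=0$,
$$\langle p,x-y_i\rangle\ge\langle v(y_i),x-y_i\rangle=g_i(x)+\tau^2+4a(y_i)(\tau-a(y_i))\ge\tau^2-5\omega_i .$$
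On the other hand, $\|x-y_i\|\le\beta(2\tau^2+\omega_i)$. Letting $i\to\infty$ gives $\|p\|\ge1/(2\beta)$.

Thus $d(0,T(x))\ge\min\{1,1/(2\beta)\}$ for every $x\ne0$. Hence $S=\{0\}$, and every LP approximating sequence for IP is eventually zero. □

**Proposition 6.2.** *If $K$ is boundedly weakly compact but not weakly locally compact, there is an admissible pair, with $F$ single-valued and Lipschitz, such that* GMVI *is strongly LP well-posed while* IP *is LP well-posed in none of the four senses.*

*Proof.* Assume $0\in K$. By Lemma 2.4, $K\cap V$ is unbounded for every closed convex weak neighborhood $V$ of $0$. Normalizing large elements of these sets, we see that $0$ lies in the weak closure of each of the decreasing sets
$$U_n=\{e\in X:\|e\|=1,\ 16^ne\in K\},\quad n\ge1 .$$
These are bounded subsets of $K$, so each contains a weakly null sequence. Let $Y$ be the closed span of all these sequences. Since $Y$ is separable, there are $f_k\in X^*$ with $\|f_k\|\le1$ and $\|y\|=\sup_kf_k(y)$ for $y\in Y$.

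The operator $A_1:X\to\ell^2$, $A_1x=(2^{-k}f_k(x))_{k\ge1}$, is compact. If $A_1x=0$ and $y\in Y$, then $\|y\|=\sup_kf_k(y-x)\le\|y-x\|$. Hence
$$\|x\|\le2d(x,Y),\quad\forall x\in\ker A_1.\tag{6.2}$$

Choose $e_n\in U_n\cap Y$ with $\|A_1e_n\|\le16^{-n}$. All weak cluster points of $\{e_n\}$ lie in $Y\cap\ker A_1=\{0\}$, so $e_n\rightharpoonup0$. The requirements on $e_n$ are preserved by passing to subsequences. We may therefore assume that $\{e_n\}$ is basic, with coordinate functionals $e_n^*$. In the Hilbert space $\ell^2\oplus\ell^2$, put
$$Ax=\big(A_1x,(4^{-n}e_n^*(x))_{n\ge1}\big),\qquad b=\big(0,(2^{-n})_{n\ge1}\big),$$
and define
$$F(x)=A^*(Ax-\|Ax\|b),\qquad\phi=d(\cdot,Y).$$
We have $\|b\|<1$ and $\langle F(x)-F(y),x-y\rangle\ge(1-\|b\|)\|A(x-y)\|^2$. So $F$ is monotone and Lipschitz, and hence maximal monotone. Clearly $0\in S$.

For fixed $x$,
$$\langle F(x),16^ne_n\rangle=16^n\langle A_1x,A_1e_n\rangle+e_n^*(x)-2^n\|Ax\|=O(1)-2^n\|Ax\| .$$
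Since $16^ne_n\in K\cap Y$, the supremum of $\langle F(x),x-y\rangle+\phi(x)-\phi(y)$ over $y\in K$ is infinite unless $Ax=0$. So an LP approximating sequence for GMVI satisfies $Ax_n=0$ and $F(x_n)=0$. The choice $y=0$ gives $d(x_n,Y)\le\epsilon_n$, and $x_n\to0$ by (6.2). Thus GMVI is strongly LP well-posed.

On the other hand, $ne_n\in K\cap Y$ minimizes $\psi$, so $F(ne_n)\in T(ne_n)$. Also $\|A(ne_n)\|\le n(16^{-n}+4^{-n})\to0$. Hence $\{ne_n\}$ is an unbounded LP approximating sequence for IP. □

**Proposition 6.3.** *If $K$ is boundedly weakly compact and fails* (C), *there is an admissible pair, with $\phi=0$, such that* GMVI *is strongly LP well-posed in the generalized sense while* IP *is not.*

*Proof.* Let $z$, $r_n$, $t_n$ witness the failure of (C). Assume $z=0$ and put $x_n=-r_n$. Then $\{x_n\}$ is bounded and has no norm convergent subsequence, $d(x_n,K)\to0$, and $-t_nx_n\in K$. Pass to a subsequence with $x_n\rightharpoonup\bar x\in K$, and put $e_n=x_n-\bar x$.

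The images of $e_n$ in $X/\mathbf R\bar x$ are weakly null. No subsequence of them is norm null, since otherwise $\{e_n\}$ would have a norm convergent subsequence. Passing to a further subsequence, we may assume that these images form a basic sequence and that $t_n\ge2^n$. So there are uniformly bounded $e_n^*\in X^*$, biorthogonal to $\{e_n\}$, with $e_n^*(\bar x)=0$.

Put $w=c\sum_{n\ge1}2^{-n}e_n^*$, where $c>0$ is so small that $\|w\|\le1/2$. Let
$$P=\Big\{\mu\bar x+\sum_n\lambda_ne_n:\ \lambda_n\ge0,\ \sum_n\lambda_n\le\mu\le1\Big\}.$$
Since $e_n\rightharpoonup0$, this set is the image of a weak\* compact convex subset of $\mathbf R\times\ell^1$ under a weak\*-to-weak continuous linear map. So $P$ is weakly compact. It is the closed convex hull of $0$ and the $x_n$. Moreover, $w\ge0$ on $P$, and $P\cap\ker w$ is the segment $[0,\bar x]\subset K$.

Define $f=d(\cdot,P)+w$ and $F=\partial f$. Since $f$ is convex and Lipschitz, $F$ is maximal monotone and everywhere defined. If $\hat x$ is a nearest point to $x$ in $P$, then
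$$f(x)\ge\tfrac12d(x,P)+w(\hat x)\ge\tfrac12d(x,P).$$
Also $f=0$ on $[0,\bar x]$. Hence $[0,\bar x]\subset S$.

Suppose that $u\in F(x)$, $0<\epsilon<c$, and $\langle u,x-y\rangle\le\epsilon$ for all $y\in K$. We have $\langle u,x\rangle\ge f(x)-f(0)\ge\frac12d(x,P)$. So the choice $y=0$ gives $d(x,P)\le2\epsilon$, and the choice $y=-t_nx_n$ gives
$$\langle u,x_n\rangle\le\epsilon2^{-n}=(\epsilon/c)\,w(x_n).$$
Consequently $u\le(\epsilon/c)w$ on $P$.

The functional $u-w$ is a subgradient of $d(\cdot,P)$ at $x$. Hence $\|u-w\|\le1$ and $\langle u-w,x\rangle\ge d(x,P)$, which gives $\langle u-w,\hat x\rangle\ge0$. Thus
$$0\le w(\hat x)\le\langle u,\hat x\rangle\le(\epsilon/c)\,w(\hat x).$$
It follows that $w(\hat x)=0$, and so $d(x,[0,\bar x])\le2\epsilon$. Since the segment is compact, GMVI is strongly LP well-posed in the generalized sense.

Finally, $\langle v,x_n-y\rangle\le f(x_n)-f(y)\le c2^{-n}$ whenever $v\in F(y)$. As $\phi=0$, the sequence $\{x_n\}$ is a bounded anchored Minty sequence. Proposition 3.5 gives an LP approximating sequence for IP with no norm convergent subsequence. □

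We can now prove the main result.

**Theorem 6.4.** *Let $K$ be a nonempty closed convex subset of a real Banach space.*

(i) *Fix any one of the four senses. LP well-posedness of* IP *implies that of* GMVI *for every admissible pair $(F,\phi)$ if and only if $K$ is boundedly weakly compact.*

(ii) *Fix the strong, the weak or the weak generalized sense. LP well-posedness of* GMVI *is equivalent to that of* IP *for every admissible pair if and only if $K$ is weakly locally compact.*

(iii) *In the strong generalized sense, this equivalence holds for every admissible pair if and only if $K$ is weakly locally compact and satisfies* (C).

*If the space is uniformly convex and uniformly smooth, $1<q\le2$ and $\lambda>0$, then* IP *may be replaced by* FP *throughout.*

*Proof.* Sufficiency follows from Theorems 4.1, 4.4 and 4.5, together with Lemma 2.4.

For necessity, note that strong LP well-posedness implies LP well-posedness in all four senses. So Proposition 6.1 shows that each of the stated properties forces $K$ to be boundedly weakly compact. In (ii) and (iii), Proposition 6.2 then forces weak local compactness. In (iii), Proposition 6.3 also forces (C).

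The last assertion follows from Theorem 5.2. □

**Corollary 6.5.** *Fix one of the four senses. LP well-posedness of* IP *implies that of* GMVI *for all $K\subset X$ and all admissible pairs if and only if $X$ is reflexive. The two properties are equivalent for all $K\subset X$ and all admissible pairs if and only if $X$ is finite-dimensional.*

*Proof.* In a reflexive space every closed convex set is boundedly weakly compact, and in finite dimensions it has all the properties of Definition 2.3. For the converses, take $K=X$ in Theorem 6.4. □

**Remark 6.6.** Triangular systems like $\{g_i,e_j\}$ in Proposition 6.1 go back to James's work on weak compactness [18]. They occur in monotone operator theory in Gossez's example on $\ell^1$ [15], and in the recent counterexamples to Rockafellar's sum conjecture by Yang [28] and Boţ [3]. Proposition 6.1 uses this idea for a different purpose. Inside any prescribed set $K$ that is not boundedly weakly compact, it keeps the residual of the inclusion uniformly positive at every point other than the solution, while the inequality has approximate solutions far from that solution.
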